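# Byzantine-Robust Convergence of Gradient Splitting via Client Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient splitting (GAS) defends federated learning against Byzantine clients by scoring each gradient on $p$ blocks of coordinates and averaging the gradients with the lowest scores. Liu et al. (2023) state a convergence bound for GAS, which they derive from the means, variances and tails of these scores. We give a short proof of convergence that avoids all such estimates: each selected Byzantine client is paired with a rejected honest client, and the triangle inequality bounds the cost of the exchange.

The published statement needs a correction. With an absolute constant it is false, because the worst-case error grows with $p$ and does not vanish in the absence of attackers. Our bound has explicit constants and the optimal dependence on $p$. It implies the published bound on every range of client, attacker and block counts on which that bound is true.

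## 1 Introduction

In Federated Learning (FL), a server trains a model from gradients that it cannot verify. A robust aggregation rule (AGR) limits the damage done by Byzantine clients, whose reports are arbitrary. To improve such rules on heterogeneous data, Liu et al. (2023) introduced GAS. It runs a base AGR on $p$ blocks of coordinates and uses the outputs to choose which clients to average.

Their main theorem (their Proposition 1) concerns $n$ clients, of which $f$ are Byzantine and $m=n-f$ are honest. For an $L$-smooth loss $\mathcal L$, noise level $\sigma$, heterogeneity $\kappa$ and an $(f,\lambda)$-resilient base AGR, it asserts that

$$
\mathcal L(w^0)\ge\frac{3}{16L}\sum_{t=1}^T\Big(\mathbb E\|\nabla\mathcal L(w^t)\|^2-C\cdot P\Big),\tag{1}
$$

where $C$ is the constant hidden in their $\mathcal O(\cdot)$ and

$$
P=(\kappa^2+\sigma^2)\Big(1+\frac{m+1}{p}\Big)\Big(1+\lambda^2+\frac1m\Big)\frac{f^2}{m^2}.
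$$

The expectation is omitted in their statement but appears at the end of their proof.

**Inequality (1) is false if $C$ is an absolute constant, so we do not prove it in that form.** Our results are the following.

- We prove a corrected theorem with no added hypotheses (Proposition 1). The proof consists of one deterministic lemma and the usual descent step. For $f\ge1$ it gives (1) with $C=34p^2$.
- We show that a correction is necessary (Proposition 2). A noiseless example defeats (1) for every resilient base AGR as $p$ grows. A second example matches our bound up to an absolute constant.
- We determine the sets of triples $(n,f,p)$ on which (1) holds with a uniform constant. Proposition 1 proves it on all of them (Corollary 1).

## 2 Related Works

**Upper bounds.** Farhadkhani et al. (2022) define $(f,\lambda)$-resilience and establish it for several rules, including one that averages the $n-f$ values nearest to the median. Allouah et al. (2023) analyze averages of nearest neighbors. The closest argument to ours is that of Dahan and Levy (2024), whose centered trimmed meta-aggregator is GAS with $p=1$. They match selected Byzantine clients with rejected honest ones, and we borrow this idea. Our descent step is the standard one for inexact gradients (Ajalloeian and Stich, 2020). Gaucher et al. (2026) develop that view of Byzantine robustness systematically. We know of no convergence analysis of GAS for general $p$ other than the original one.

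**Attacks and lower bounds.** El Mhamdi et al. (2018) attack distance-based rules with a large perturbation of one coordinate, and our counterexamples use the same idea. Özfatura et al. (2024) test sparse attacks on GAS experimentally. Ruan et al. (2026) prove lower bounds using a rule that errs as much as its robustness guarantee permits. We use a rule of this kind in Proposition 2(b).

## 3 Notations and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$ and the first standard basis vector is $\mathbf e_1$. For vectors $x_i$ and an index set $\mathcal S$, the mean of $\{x_i:i\in\mathcal S\}$ is $\bar x_{\mathcal S}$.

**Federated learning.** The honest clients form a set $\mathcal H\subseteq[n]$ of size $m=n-f$, where $f<n/2$. The objective is $\mathcal L=\frac1m\sum_{h\in\mathcal H}\mathcal L_h$ on $\mathbb R^d$. In round $t$, honest client $h$ draws a fresh, independent minibatch $\xi_h^t$ and sends $g_h^t=\eta\nabla\mathcal L_h(w^t;\xi_h^t)$. The server computes an aggregate $\hat g^t$ and sets $w^{t+1}=w^t-\hat g^t$.

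Liu et al. write $\mathcal L$ as an average over all $n$ clients, but their proof treats it as the honest average. Remark 1 in Appendix A.2 covers the other reading.

**Byzantine threat model.** The other $f$ clients send arbitrary vectors. These may depend on the history, on the current honest messages and on the server's random choices.

**Gradient splitting.** GAS draws a partition of $[d]$ into $p$ blocks of size at most $\lceil d/p\rceil$. Let $x^{(q)}$ be the restriction of $x$ to block $q$. Given a base AGR $\mathcal A$, the server computes references and scores

$$
z^{(q)}=\mathcal A\big(g_1^{(q)},\dots,g_n^{(q)}\big),\qquad s_i=\sum_{q=1}^p\big\|g_i^{(q)}-z^{(q)}\big\|.
$$

It selects a set $\mathcal I$ of $m$ clients with the lowest scores, breaking ties arbitrarily, and outputs $\hat g=\bar g_{\mathcal I}$.

## 4 The Challenge of Analyzing Gradient Splitting

The original analysis aims to show that a distant Byzantine gradient is rejected with high probability. This requires controlling the distribution of a score that the adversary chooses.

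An error enters at this point. In the proof of Lemma 3 of Liu et al., $\delta_b$ first denotes the deviation of a Byzantine client on one block. After the sum over blocks, it denotes the deviation of the whole vector. A deviation of norm $\delta_b$ is thus charged a score of about $p\delta_b$. If it lies in a single block, it costs only about $\delta_b$.

We do not estimate the probability of rejection at all. A Byzantine client can be selected only by displacing an honest client whose score is at least as large. It therefore suffices to bound the honest scores.

## 5 Theoretical Analysis

We use the four assumptions of Liu et al. The first three are required for all $w\in\mathbb R^d$, $h\in\mathcal H$ and $t$.

**Assumption 1 (Unbiased Estimator).** $\mathbb E\,\nabla\mathcal L_h(w;\xi_h^t)=\nabla\mathcal L_h(w)$.

**Assumption 2 (Bounded Variance).** $\mathbb E\|\nabla\mathcal L_h(w;\xi_h^t)-\nabla\mathcal L_h(w)\|^2\le\sigma^2$.

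**Assumption 3 (Gradient Dissimilarity).** $\|\nabla\mathcal L_h(w)-\nabla\mathcal L(w)\|\le\kappa$.

**Assumption 4 (Lipschitz Smoothness).** $\nabla\mathcal L$ is $L$-Lipschitz.

We also take $\mathcal L\ge0$. The original proof uses both this and the independence of minibatches.

**Definition 1 ($(f,\lambda)$-resilient; Farhadkhani et al., 2022).** An AGR $\mathcal A$ is $(f,\lambda)$-resilient if, for all $x_1,\dots,x_n$ and all $\mathcal S\subseteq[n]$ of size $m$,

$$
\|\mathcal A(x_1,\dots,x_n)-\bar x_{\mathcal S}\|\le\lambda\max_{i,j\in\mathcal S}\|x_i-x_j\|.
$$

**Proposition 1 (Convergence).** *Under Assumptions 1–4, run GAS from $w^0$ with $\eta=1/(2L)$ and any $(f,\lambda)$-resilient base AGR. For every $T\ge1$,*

$$
\mathcal L(w^0)\ge\frac1{4L}\sum_{t=1}^T\Big(\mathbb E\|\nabla\mathcal L(w^t)\|^2-e^2\Big),\tag{2}
$$

*where*

$$
e^2=\frac{2\sigma^2}{m}+16(1+\lambda)^2(\kappa^2+\sigma^2)\frac{pf^2}{m}.\tag{3}
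$$

The whole proof is in Appendix A.1. Since $\mathcal L(w^0)\ge0$, inequality (2) remains true with $3/(16L)$ in place of $1/(4L)$.

Unlike $P$, the error (3) grows with $p$ and can be positive at $f=0$. The next result shows that both features are necessary. Write

$$
G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w^t)\|^2 .
$$

**Proposition 2 (Lower bounds).** *Let $f<n/2$. In each case below there are an instance satisfying the hypotheses of Proposition 1, with $\mathcal L(w^0)=0$, and an attack for which the stated bound holds for all $T\ge1$.*

*(a) Let $f\ge1$ and $\sigma=0$, and let $p\ge3$ divide $d$. For every resilient base AGR,*
$$G_T\ge\frac{\kappa^2pf^2}{160\,m^2}.$$

*(b) Let $f\ge1$, $\kappa=0$, $d=p\ge1$ and $\lambda\ge4$. For some $(f,\lambda)$-resilient base AGR,*
$$G_T\ge\frac{(1+\lambda)^2\sigma^2pf^2}{1500\,m}.$$

*(c) Let $f=0$ and $\kappa=0$. For every base AGR, $G_T\ge\sigma^2/(10m)$.*

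On these instances (1) says that $G_T\le CP$. For fixed $n,f,\lambda$, the quantity $P$ stays bounded as $p\to\infty$, so (a) refutes (1) with an absolute constant. For example, take $d=p$ and the median, which is $(f,1)$-resilient on the line. Parts (b) and (c) match (3) up to an absolute constant in their respective settings.

**Corollary 1 (Exact range of the published bound).** *Let $\mathcal R$ be a set of triples $(n,f,p)$ with $f<n/2$. Inequality (1) holds with a single constant $C$, for all instances and resilient base AGRs with $(n,f,p)\in\mathcal R$, if and only if $f\ge1$ throughout $\mathcal R$ and $p$ is bounded on $\mathcal R$. In that case $C=34\max_{\mathcal R}p^2$ suffices.*

Proposition 2 and Corollary 1 are proved in Appendix A.2. Neither is needed for Proposition 1.

## 6 Conclusion and Discussion

The convergence of GAS follows from comparing each selected attacker with an honest client that it displaces. This argument proves the guarantee of Liu et al. on its exact range of validity and supplies a replacement outside that range.

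**Discussion.** Our lower bounds concern the worst case and do not contradict the experiments of Liu et al. The factor $p$ comes from adding the block distances. Suppose the score is changed to $(\sum_q\|g_i^{(q)}-z^{(q)}\|^2)^{1/2}$, which gives the rule of Dahan and Levy with a blockwise reference. The proof below then works with $(\sum_qD_q^2)^{1/2}$ in place of $\sum_qD_q$, and $p$ disappears from (3).

## Appendix A: Convergence Analysis

### A.1 Proof for Proposition 1

**Lemma 1 (Aggregation error).** *If $\mathcal A$ is $(f,\lambda)$-resilient, then for all messages $g_1,\dots,g_n$, every partition into $p$ blocks and every $c\in\mathbb R^d$,*

$$
\|\hat g-\bar g_{\mathcal H}\|^2\le8(1+\lambda)^2\frac{pf^2}{m^2}\sum_{h\in\mathcal H}\|g_h-c\|^2 .
$$

*Proof.* Let $D_q$ be the diameter of $\{g_h^{(q)}:h\in\mathcal H\}$. The mean of these points is within $D_q$ of each of them and, by resilience, within $\lambda D_q$ of $z^{(q)}$. Hence $s_h\le(1+\lambda)\sum_qD_q$ for every honest $h$.

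Since $|\mathcal I|=|\mathcal H|$, we can pair the clients $b\in\mathcal I\setminus\mathcal H$ one to one with the clients $h\in\mathcal H\setminus\mathcal I$. In each pair $b$ was selected and $h$ was not, so $s_b\le s_h$ and

$$
\|g_b-g_h\|\le\sum_q\big\|g_b^{(q)}-g_h^{(q)}\big\|\le s_b+s_h\le2(1+\lambda)\sum_qD_q .
$$

There are at most $f$ pairs, and their differences sum to $m(\hat g-\bar g_{\mathcal H})$. By Cauchy–Schwarz,

$$
\|\hat g-\bar g_{\mathcal H}\|^2\le4(1+\lambda)^2\frac{f^2}{m^2}\cdot p\sum_qD_q^2 .
$$

Finally, $\|x-y\|^2\le2\|x-c^{(q)}\|^2+2\|y-c^{(q)}\|^2$ gives $D_q^2\le2\sum_{h\in\mathcal H}\|g_h^{(q)}-c^{(q)}\|^2$. Summing over $q$ finishes the proof. ∎

#### A.1.1 Proof for the Main Proposition

Put $\varepsilon^t=\hat g^t/\eta-\nabla\mathcal L(w^t)$. Condition on the history before round $t$ and take $c=\eta\nabla\mathcal L(w^t)$. Assumptions 1–3 and the independence of the minibatches give

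$$
\mathbb E\|g_h^t-c\|^2\le\eta^2(\kappa^2+\sigma^2)\quad(h\in\mathcal H),\qquad
\mathbb E\|\bar g^t_{\mathcal H}-c\|^2\le\frac{\eta^2\sigma^2}{m}.\tag{4}
$$

Since $\eta^2\|\varepsilon^t\|^2\le2\|\bar g^t_{\mathcal H}-c\|^2+2\|\hat g^t-\bar g^t_{\mathcal H}\|^2$, Lemma 1 yields $\mathbb E\|\varepsilon^t\|^2\le e^2$.

For any $w$ and $\varepsilon$, write $v=\nabla\mathcal L(w)$. Smoothness and $L\eta\le1$ give

$$
\mathcal L\big(w-\eta(v+\varepsilon)\big)\le\mathcal L(w)-\eta\langle v,v+\varepsilon\rangle+\frac\eta2\|v+\varepsilon\|^2
=\mathcal L(w)-\frac{\|v\|^2-\|\varepsilon\|^2}{4L}.
$$

Apply this to $(w^t,\varepsilon^t)$ for $t=0,\dots,T-1$, and once more to $(w^T,0)$. Summing and using $\mathcal L\ge0$, we get

$$
4L\,\mathcal L(w^0)\ge\sum_{t=0}^T\|\nabla\mathcal L(w^t)\|^2-\sum_{t=0}^{T-1}\|\varepsilon^t\|^2 .
$$

Drop the term $\|\nabla\mathcal L(w^0)\|^2$ and take expectations to obtain (2). ∎

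### A.2 Proofs for Proposition 2 and Corollary 1

*Proof of Proposition 2.* The bounds are trivial when their right-hand sides vanish, so assume $\kappa>0$ in (a) and $\sigma>0$ in (b) and (c).

Take $\mathcal L(w)=\frac12\|w\|^2$, $L=1$, $\eta=\frac12$ and $w^0=0$. Each client $i$ sends $\eta(w^t+y_i)$ for an *offset* $y_i$ specified below. For an honest client, this message comes from the sample loss $\frac12\|w\|^2+\langle y_i,w\rangle$. We describe references by their offsets too, and measure scores in units of $\eta$.

The error $\varepsilon^t$ is the mean of the selected offsets, and the update gives $\varepsilon^t=w^t-2w^{t+1}$. Thus $\|\varepsilon^t\|^2\le2\|w^t\|^2+8\|w^{t+1}\|^2$. Since $w^0=0$,

$$
G_T\ge\frac1{10T}\sum_{t=0}^{T-1}\mathbb E\|\varepsilon^t\|^2.\tag{5}
$$

**(a)** Let $u=\kappa\mathbf 1/\sqrt d$. Every block has size $d/p$, so every block of $u$ has norm $\alpha=\kappa/\sqrt p$. Put $y=-(f/m)u$ and $\tau=p\alpha/4$, and assign offsets as follows.

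| Clients | Number | Offset |
|---|---|---|
| central honest | $m-f$ | $y$ |
| outlying honest | $f$ | $y+u$ |
| Byzantine | $f$ | $y-\tau\mathbf e_1$ |

The honest offsets sum to zero and have norm at most $\kappa$, so the assumptions hold with $\sigma=0$.

On each of the $p-1$ blocks that avoid coordinate 1, the $m$ central and Byzantine clients agree. Definition 1 forces the reference there to equal their common value.

Let $r$ be the distance from a central client to the reference on the remaining block. A central client has score $r$. By the triangle inequality, a Byzantine client has score at most $r+\tau$, and an outlying client has score at least

$$
(p-1)\alpha+(r-\alpha)=r+(p-2)\alpha>r+\tau,
$$

because $p\ge3$. GAS therefore rejects exactly the outlying clients, and $\varepsilon^t=-(f/m)(u+\tau\mathbf e_1)$. Hence $\|\varepsilon^t\|^2\ge f^2\tau^2/m^2=\kappa^2pf^2/(16m^2)$, and (5) gives the claim.

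**(b)** Given $x_1,\dots,x_n$, let $\mathcal S^*$ be a set of $m$ indices whose points have the smallest diameter, $D^*$. Define

$$
\mathcal A(x_1,\dots,x_n)=\bar x_{\mathcal S^*}+(\lambda-2)D^*\mathbf e_1 .
$$

This is minimum-diameter averaging (El Mhamdi et al., 2018) with a shift. Any set $\mathcal S$ of $m$ indices has diameter $D\ge D^*$ and meets $\mathcal S^*$, since $2m>n$. Passing through a common point gives $\|\bar x_{\mathcal S^*}-\bar x_{\mathcal S}\|\le2D$. So $\mathcal A$ is $(f,\lambda)$-resilient.

Put

$$
a=\sigma\sqrt{m/p},\qquad\theta=\lambda-2+\frac1m,\qquad\tau=(\lambda-3)pa.
$$

Independently in each round, each honest offset equals $a\mathbf 1$ or $-a\mathbf 1$ with probability $1/(2m)$ each, and is zero otherwise. It has mean zero and second moment $pa^2/m=\sigma^2$. Every Byzantine offset is $\theta a\mathbf 1+\tau\mathbf e_1$.

With probability $\frac12(1-1/m)^{m-1}\ge\frac16$, one honest offset is $a\mathbf 1$ and all the others are zero. Suppose this happens. The blocks are single coordinates, and in each of them the honest offsets have diameter $a$, since $m\ge2$. Any other set of $m$ clients contains both an honest and a Byzantine client, so its diameter is at least $(\theta-1)a>a$. The reference is therefore $a/m+(\lambda-2)a=\theta a$ in every coordinate.

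Each Byzantine score is now $\tau$, while each honest score is at least $(\theta-1)pa>\tau$. All Byzantine clients are selected. Every offset has nonnegative entries, so $\|\varepsilon^t\|\ge f\tau/m$ on this event. Since $\lambda\ge4$ implies $\lambda-3\ge(1+\lambda)/5$,

$$
\mathbb E\|\varepsilon^t\|^2\ge\frac{f^2\tau^2}{6m^2}=\frac{(\lambda-3)^2\sigma^2pf^2}{6m}\ge\frac{(1+\lambda)^2\sigma^2pf^2}{150\,m}.
$$

Again (5) gives the claim.

**(c)** Use independent offsets $\pm\sigma\mathbf e_1$ with equal probabilities. GAS selects every client, so $\mathbb E\|\varepsilon^t\|^2=\sigma^2/m$. Apply (5). ∎

*Proof of Corollary 1.* We have $P\ge(\kappa^2+\sigma^2)(1+\lambda^2)f^2/(pm)$. For $f\ge1$, formula (3) therefore gives

$$
e^2\le34(1+\lambda^2)(\kappa^2+\sigma^2)\frac{pf^2}{m}\le34p^2P,
$$

and sufficiency follows from Proposition 1.

Conversely, if $f=0$ then $P=0$, and Proposition 2(c) contradicts (1). If $f\ge1$, use Proposition 2(b) with $\lambda=4$ and $\sigma=1$. Since $m\ge2$, we have $P\le2m\cdot18\cdot f^2/m^2=36f^2/m$, whereas $G_T\ge pf^2/(60m)$. Thus (1) forces $C\ge p/2160$, so $p$ must be bounded on $\mathcal R$. ∎

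**Remark 1 (The objective over all clients).** Suppose instead that $\mathcal L$ averages all $n$ losses. Let

$$
\beta=\sup_w\Big\|\frac1m\sum_{h\in\mathcal H}\nabla\mathcal L_h(w)-\nabla\mathcal L(w)\Big\|,
$$

so that $\beta\le\kappa$ by Assumption 3. The only change in Appendix A.1 is an extra $\eta^2\beta^2$ in the second bound of (4). Proposition 1 then holds with $e^2+2\beta^2$ in place of $e^2$, which has the same order whenever $pf^2\ge m$.

An extra term is unavoidable under this reading. Give all honest clients the same offset $y$, with $\|y\|=\kappa$, and let the nominal Byzantine losses cancel the linear term. If the attackers copy the honest messages, then $\varepsilon^t=y$, and (5) gives $G_T\ge\kappa^2/10$. Proposition 2 also remains valid, by assigning the nominal loss $\frac12\|w\|^2$ to each Byzantine client.

### A.3 Comparison with Earlier Proofs

**Similarities.** Like the earlier analyses, ours bounds the aggregation error and then applies a descent inequality. Bounding a squared diameter by a sum of squares is also standard, and a version appears in the proof of Lemma 1 of Liu et al.

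**The difference from Liu et al. (2023).** Their proof estimates the mean and variance of both honest and Byzantine scores, applies Chebyshev's inequality twice, chooses a threshold and takes a union bound. It also appeals to independent gradient coordinates, Gaussian honest gradients and bounded Byzantine variance. Appendix A.1 uses none of these steps or properties. The properties would not restore (1), since the messages in Proposition 2(a) are deterministic and so satisfy them in degenerate form.

**The difference from Dahan and Levy (2024).** Their lemma treats one block and a base rule with a variance-type guarantee. It splits the error into two sums, applies Jensen's inequality to each, matches their terms and recenters at the honest mean. Applying that argument to GAS also requires converting Definition 1 into a variance-type guarantee and comparing the score with the Euclidean norm. Lemma 1 keeps their matching but bounds each paired difference directly by the honest block diameters. The two sums and the separate conversion are then unnecessary, and one argument covers every $p$.
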